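# A short proof of the DeVore–Oskolkov–Petrushev theorem on ridge approximation

Claude

*Autonomous unpublished manuscript*

DeVore, Oskolkov and Petrushev showed that a univariate space with approximation order $n^{-r}$ generates, in $n$ equally spaced directions, a space of ridge functions with approximation order $n^{-r-1/2}$ in $L_2$ of the unit disk. We give a short, self-contained proof for all $r>0$ and arbitrary univariate spaces. Instead of constructing an approximant, we estimate the least-squares residual through its averages over chords. The estimates for neural networks, including the order $n^{-3/2}$ for the Heaviside function, follow.

**Keywords:** ridge functions, neural networks, Jackson estimates, duality.

**Subject classification:** 41A25, 41A30, 41A63.

## 1. Introduction

A neural network with one hidden layer computes a sum of ridge functions. It is therefore natural to ask how approximation properties in one variable pass to such sums. For $L_2(\mathcal D)$, with $\mathcal D$ the unit disk in $\mathbf R^2$, this was answered by DeVore, Oskolkov and Petrushev [5]. The purpose of this paper is to give a simpler proof of their theorem.

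Let $I:=[-1,1]$ and $w(t):=(2/\pi)\sqrt{1-t^2}$, and let $X_n$ be a linear subspace of $L_2(I,w)$. With $\mathbf e_\theta:=(\cos\theta,\sin\theta)$ and $\Omega_n:=\{k\pi/n:k=1,\dots,n\}$, let $Y_n$ consist of the functions

$$R(\mathbf x)=\sum_{\omega\in\Omega_n}\rho_\omega(\mathbf x\cdot\mathbf e_\omega),\qquad \rho_\omega\in X_n. \tag{1}$$

The theorem says that a Jackson estimate of order $r$ for $X_n$ implies

$$E(f,Y_n):=\inf_{R\in Y_n}\|f-R\|_{L_2(\mathcal D)}\le Cn^{-r-1/2}\|f\|_{W^{r+1/2}(L_2(\mathcal D))}. \tag{2}$$

The proof in [5] approximates $f$ by a polynomial, splits the polynomial into ridge polynomials, and replaces each profile by an element of $X_n$. To add up the errors, it needs each replacement to be accurate in two norms at once, one of them of order $-1/2$. It also uses an inequality of large sieve type. A separate geometric construction in Hilbert space [5, lemma 6 and theorem 7] then shows that such replacements exist.

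Petrushev [16] extended this approach to higher dimensions, and Li, Mao and Xu [10] adapted his argument to quasi-uniform directions. Other methods are available for particular activation functions: see [11,13] for powers of the rectified linear unit, and [3,8] for certain smooth activations. These do not treat an arbitrary $X_n$. We know of no earlier proof of the general theorem that departs from the plan of [5].

Our proof starts from the residual $h$ of the orthogonal projection of $f$. In each of the $n$ directions, the chord average of $h$ is orthogonal to $X_n$. One application of the Jackson estimate then bounds its low Chebyshev coefficients by its high ones. Averaging this bound over the directions gives (2). Simultaneous approximation, the geometric construction and the large sieve inequality are not needed. The approximant is the least-squares one, and we do not obtain the explicit profiles that [5] provides for splines.

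Sections 2–4 contain three classical facts about polynomials on the disk, each with a short proof. The theorem is proved in section 5. The unweighted version and the application to networks follow in sections 6 and 7. No result of [5] is used. Beyond calculus and Hilbert space theory, sections 2–6 use only textbook properties of Sobolev spaces: density of smooth functions, interpolation and extension [1,2].

## 2. Averages over chords

Functions are real valued. On $L_2(\mathcal D)$ and $L_2(I,w)$ we use the inner products

$$\langle f,g\rangle:=\frac1\pi\int_{\mathcal D}fg\,d\mathbf x,\qquad \langle\eta,\rho\rangle_w:=\int_I\eta\rho\,w\,dt,$$

with norms $\|\cdot\|$ and $\|\cdot\|_w$. The Chebyshev polynomials $U_m(\cos\theta):=\sin m\theta/\sin\theta$, $m\ge1$, form an orthonormal basis of $L_2(I,w)$. The degree of $U_m$ is $m-1$, and $U_m(1)=m$. We write $\hat\eta(m):=\langle\eta,U_m\rangle_w$.

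Let $\mathcal P_m$ be the space of bivariate polynomials of total degree $<m$, with $\mathcal P_0:=\{0\}$. Let $\mathcal V_m$ be the orthogonal complement of $\mathcal P_{m-1}$ in $\mathcal P_m$. The spaces $\mathcal V_m$, $m\ge1$, are invariant under rotations, and their orthogonal sum is $L_2(\mathcal D)$. The component of a function $h$ in $\mathcal V_m$ is denoted by $h_m$. Euler's identity for homogeneous polynomials gives

$$(1+\mathbf x\cdot\nabla)p-mp\in\mathcal P_{m-1},\qquad p\in\mathcal P_m. \tag{3}$$

The average of $h\in L_2(\mathcal D)$ over the chord $\mathbf x\cdot\mathbf e_\theta=t$ is

$$Q_\theta h(t):=\frac12\int_{-1}^1h\big(t\mathbf e_\theta+u\sqrt{1-t^2}\,\mathbf e_{\theta+\pi/2}\big)\,du. \tag{4}$$

This chord has length $\pi w(t)$. Hence the Cauchy–Schwarz inequality and Fubini's theorem give $\|Q_\theta h\|_w\le\|h\|$ and

$$\langle h,\rho(\bullet\cdot\mathbf e_\theta)\rangle=\langle Q_\theta h,\rho\rangle_w,\qquad\rho\in L_2(I,w). \tag{5}$$

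The following formula is due to Marr [14]; see also Logan and Shepp [12].

**Lemma 1**
For $h\in L_2(\mathcal D)$ and $\theta\in\mathbf R$, we have in $L_2(I,w)$

$$Q_\theta h=\sum_{m=1}^\infty\frac{h_m(\mathbf e_\theta)}{m}\,U_m.$$

*Proof*
By linearity, continuity and rotation, we may assume that $h=p\in\mathcal V_m$ and $\theta=0$. The operator $Q_0$ takes $x_1^jx_2^k$ to $0$ if $k$ is odd, and to $t^j(1-t^2)^{k/2}/(k+1)$ if $k$ is even. So $Q_0p$ is a polynomial of degree at most $m-1$. By (5), it is orthogonal to all polynomials of degree $<m-1$, and therefore $Q_0p=cU_m$. Putting $t=1$ in (4) gives $p(\mathbf e_0)=cm$. □

## 3. Averages over directions

We next compute the mean square over $\Omega_n$ of the coefficients in lemma 1. The result is a dual form of the estimates in [5, sections 2 and 3], and related computations are familiar in tomography [9,12]. Here it comes from the divergence theorem, applied as in Rellich's identity.

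**Lemma 2**
If $p\in\mathcal V_m$ and $n\ge1$, then

$$\frac1n\sum_{\omega\in\Omega_n}\Big(\frac{p(\mathbf e_\omega)}m\Big)^2=\frac1m\|p\|^2,\qquad m\le n, \tag{6}$$

and

$$\frac1n\sum_{\omega\in\Omega_n}\Big(\frac{p(\mathbf e_\omega)}m\Big)^2\le\Big(\frac1m+\frac2n\Big)\|p\|^2,\qquad m\ge1. \tag{7}$$

*Proof*
The polynomial $p(-\mathbf x)-(-1)^{m-1}p(\mathbf x)$ lies in $\mathcal V_m\cap\mathcal P_{m-1}=\{0\}$. Hence $p(\mathbf e_\theta)^2$ has period $\pi$, and

$$p(\mathbf e_\theta)^2=\sum_{|j|<m}c_je^{2ij\theta}.$$

Since this function is non-negative, $|c_j|\le c_0$. By the divergence theorem and (3),

$$c_0=\frac1{2\pi}\int_{\mathcal D}\operatorname{div}(p^2\mathbf x)\,d\mathbf x=\langle p,(1+\mathbf x\cdot\nabla)p\rangle=m\|p\|^2.$$

The mean of $e^{2ij\omega}$ over $\Omega_n$ is $1$ if $n$ divides $j$, and $0$ otherwise. The range $|j|<m$ contains at most $2m/n$ nonzero multiples of $n$, and none if $m\le n$. So the mean of $p(\mathbf e_\omega)^2$ is at most $(1+2m/n)c_0$, and equals $c_0$ if $m\le n$. Divide by $m^2$. □

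## 4. Sobolev spaces

As in [5], the weighted univariate Sobolev norm is

$$\|\eta\|^2_{W^r(L_2(I,w))}:=\sum_{m=1}^\infty m^{2r}\hat\eta(m)^2.$$

On a disk or an interval, $W^s=W^s(L_2)$ is the usual Sobolev space. Up to equivalent norms, it is the real interpolation space $(L_2,W^k)_{s/k,2}$ for any integer $k>s$. That is,

$$\|f\|_{W^s}^2\asymp\int_0^\infty K(f,t)^2\,t^{-2s/k-1}dt,\qquad K(f,t):=\inf_{g\in W^k}\big(\|f-g\|_{L_2}+t\|g\|_{W^k}\big). \tag{8}$$

The next lemma is a form of Jackson's theorem for polynomials, which is quoted in [5]. For completeness we prove it from the classical differential equation for $\mathcal V_m$ (see [6,7]).

**Lemma 3**
For each $s>0$ there is a constant $C$, depending only on $s$, such that

$$\sum_{m=1}^\infty m^{2s}\|f_m\|^2\le C\|f\|^2_{W^s(L_2(\mathcal D))},\qquad f\in W^s(L_2(\mathcal D)).$$

*Proof*
Let

$$Lg:=(1+\mathbf x\cdot\nabla)^2g-\Delta g=g-\operatorname{div}\big(\nabla g-(\mathbf x\cdot\nabla g)\mathbf x\big).$$

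The vector field on the right is tangent to the unit circle. Integration by parts therefore produces no boundary term, and $L$ is symmetric on functions smooth in the closed disk.

Let $p\in\mathcal V_m$. By (3), $Lp-m^2p\in\mathcal P_{m-1}$. This polynomial is also orthogonal to $\mathcal P_{m-1}$, because $L$ is symmetric and maps $\mathcal P_{m-1}$ into itself. Thus $Lp=m^2p$. For even $k$ and smooth $g$, it follows that

$$\sum_m m^{2k}\|g_m\|^2=\|L^{k/2}g\|^2\le C\|g\|^2_{W^k}.$$

By density, the bound holds for all $g\in W^k$.

Now fix an even $k>s$. Writing $f=(f-g)+g$ and taking the infimum over $g$, we obtain

$$\sum_m\min(1,t^2m^{2k})\|f_m\|^2\le CK(f,t)^2.$$

Multiply by $t^{-2s/k-1}$ and integrate over $t>0$. The coefficient of $\|f_m\|^2$ becomes a fixed positive multiple of $m^{2s}$, and (8) completes the proof. □

## 5. The error of ridge approximation

We can now prove the main theorem. There is no restriction on the dimension of $X_n$.

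**Theorem 4**
Let $r>0$, $A\ge1$ and $n\ge1$. Let $X_n$ be a linear subspace of $L_2(I,w)$ such that every univariate polynomial $\eta$ satisfies

$$\inf_{\rho\in X_n}\|\eta-\rho\|_w\le An^{-r}\|\eta\|_{W^r(L_2(I,w))}. \tag{9}$$

Then, for every $f\in W^{r+1/2}(L_2(\mathcal D))$,

$$E(f,Y_n)\le CA^{1+1/(2r)}\,n^{-r-1/2}\|f\|_{W^{r+1/2}(L_2(\mathcal D))}, \tag{10}$$

with $C$ depending only on $r$.

*Remark 1*
In [5, theorem 4], $X_n$ has dimension $n$, and each $\eta\in W^r(L_2(I,w))$ is assumed to have an approximant $\rho\in X_n$ with

$$\|\eta-\rho\|_{W^{-1/2}(L_2(I,w))}+n^{-1/2}\|\eta-\rho\|_w\le An^{-r-1/2}\|\eta\|_{W^r(L_2(I,w))},$$

where $A$ is a fixed constant. Dropping the first term gives (9). The infimum $E(f,Y_n)$ is then attained, since $Y_n$ is finite dimensional. So the theorem above contains [5, theorem 4], as well as its combination with [5, theorem 7].

*Proof*
Let $h$ be $f$ minus its orthogonal projection onto the closure of $Y_n$. Then

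$$h\perp Y_n,\qquad\|h\|=E(f,Y_n),\qquad\|h\|^2=\langle f,h\rangle.$$

Define the real number $M>0$ by $A^2n^{-2r}=\frac12M^{-2r}$. Since $A\ge1$, we have $M\le n$. Sums over $m\le M$ are empty if $M<1$.

Fix $\omega\in\Omega_n$. By (5), $Q_\omega h$ is orthogonal to $X_n$. By lemma 1, its Chebyshev coefficients are $a_m(\omega):=h_m(\mathbf e_\omega)/m$. Put

$$\eta:=\sum_{m\le M}m^{-2r}a_m(\omega)U_m,\qquad S:=\sum_{m\le M}m^{-2r}a_m(\omega)^2=\|\eta\|^2_{W^r(L_2(I,w))}.$$

For every $\rho\in X_n$, we have $S=\langle Q_\omega h,\eta\rangle_w=\langle Q_\omega h,\eta-\rho\rangle_w$. Hence (9) gives $S\le An^{-r}S^{1/2}\|Q_\omega h\|_w$, and so

$$S\le\frac12M^{-2r}\sum_{m=1}^\infty a_m(\omega)^2\le\frac12S+\frac12M^{-2r}\sum_{m>M}a_m(\omega)^2.$$

Subtracting $S/2$, we obtain

$$\sum_{m\le M}m^{-2r}a_m(\omega)^2\le M^{-2r}\sum_{m>M}a_m(\omega)^2. \tag{11}$$

We now average (11) over $\omega\in\Omega_n$. On the left, (6) applies because $m\le M\le n$. On the right, we use (7), where $1/m+2/n\le3/M$. This gives

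$$\sum_{m\le M}m^{-2r-1}\|h_m\|^2\le3M^{-2r-1}\|h\|^2.$$

The same sum over $m>M$ is at most $M^{-2r-1}\|h\|^2$. Therefore

$$\sum_{m=1}^\infty m^{-2r-1}\|h_m\|^2\le4M^{-2r-1}\|h\|^2. \tag{12}$$

By (12) and the Cauchy–Schwarz inequality,

$$\|h\|^2=\sum_{m=1}^\infty\langle f_m,h_m\rangle\le2M^{-r-1/2}\|h\|\Big(\sum_{m=1}^\infty m^{2r+1}\|f_m\|^2\Big)^{1/2}.$$

Since $M^{-r-1/2}=(\sqrt2A)^{1+1/(2r)}n^{-r-1/2}$, lemma 3 with $s=r+1/2$ yields (10). □

## 6. The unweighted estimate

For networks, it is convenient to have a hypothesis without the weight $w$. Following [5, section 8], we pass to the interval $J:=[-1/2,1/2]$ and the disk $\mathcal D_{1/2}:=\{\mathbf x:|\mathbf x|\le1/2\}$. Because theorem 4 allows any dimension, we can leave the profiles unrestricted outside $J$.

**Corollary 5**
Let $r>0$, and let $Z_n$ be a linear subspace of $L_2(J)$ such that

$$\inf_{\zeta\in Z_n}\|\eta-\zeta\|_{L_2(J)}\le Bn^{-r}\|\eta\|_{W^r(L_2(J))},\qquad\eta\in W^r(L_2(J)). \tag{13}$$

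Then for each $f\in W^{r+1/2}(L_2(\mathcal D_{1/2}))$ there are $\zeta_\omega\in Z_n$, $\omega\in\Omega_n$, such that

$$\Big\|f-\sum_{\omega\in\Omega_n}\zeta_\omega(\bullet\cdot\mathbf e_\omega)\Big\|_{L_2(\mathcal D_{1/2})}\le Cn^{-r-1/2}\|f\|_{W^{r+1/2}(L_2(\mathcal D_{1/2}))}, \tag{14}$$

with $C$ depending only on $r$ and $B$.

*Proof*
Consider the map $F\mapsto F(\arccos t)/\sqrt{1-t^2}$. By the chain rule, it is bounded from the $2\pi$-periodic Sobolev space of order $k$ into $W^k(L_2(J))$ for $k=0,1,\dots$. By interpolation, the same holds for order $r$. A polynomial $\eta$ is the image under this map of $F(\theta)=\sum_m\hat\eta(m)\sin m\theta$. Hence

$$\|\eta\|_{W^r(L_2(J))}\le C\|\eta\|_{W^r(L_2(I,w))}. \tag{15}$$

Let $X_n:=\{\rho\in L_2(I,w):\rho|_J\in Z_n\}$. Given $\zeta\in Z_n$, the function $\rho$ equal to $\zeta$ on $J$ and to $\eta$ on $I\setminus J$ belongs to $X_n$. Since $w\le1$, it satisfies $\|\eta-\rho\|_w\le\|\eta-\zeta\|_{L_2(J)}$. Thus (13) and (15) give (9), with $A$ depending only on $r$ and $B$.

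By the Sobolev extension theorem, $f$ extends to $\mathcal D$ with its $W^{r+1/2}$ norm increased by a factor depending only on $r$. Apply theorem 4 to this extension, and choose $R$ of the form (1) with error at most twice the bound in (10). For $\mathbf x\in\mathcal D_{1/2}$ we have $\mathbf x\cdot\mathbf e_\omega\in J$. So (14) holds with $\zeta_\omega:=\rho_\omega|_J$. □

This is [5, corollary 11]. It also contains [5, corollary 10], whose hypotheses imply (13).

## 7. Applications to neural networks

We begin with the Heaviside function $\sigma:=\chi_{[0,\infty)}$, the example that motivated [5].

**Corollary 6**
For each $f\in W^{3/2}(L_2(\mathcal D_{1/2}))$ and $n\ge1$, there is a network with $2n^2$ nodes,

$$R(\mathbf x)=\sum_{\omega\in\Omega_n}\sum_{k=-n}^{n-1}c_k(\omega)\,\sigma\Big(\mathbf x\cdot\mathbf e_\omega-\frac k{2n}\Big),$$

such that

$$\|f-R\|_{L_2(\mathcal D_{1/2})}\le Cn^{-3/2}\|f\|_{W^{3/2}(L_2(\mathcal D_{1/2}))},$$

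with $C$ an absolute constant.

*Proof*
On $J$, the functions $\sigma(t-k/(2n))$, $-n\le k<n$, span the space $Z_n$ of step functions on $2n$ equal intervals. Given $\eta\in W^1(L_2(J))$, let $\zeta\in Z_n$ equal the mean of $\eta$ on each interval. Poincaré's inequality gives $\|\eta-\zeta\|_{L_2(J)}\le(2n)^{-1}\|\eta'\|_{L_2(J)}$. This is (13) with $r=1$, and corollary 5 applies. □

The other examples of [5] follow in the same way. For splines of order $r$ with knots $k/(2n)$, (13) is the classical Jackson estimate. It also holds, with $n=2^j$, for the dyadic dilates of the shift-invariant spaces considered in [5, section 9], whose generators satisfy the Strang–Fix conditions of order $r$ (see [4, chapter 13]). Applying corollary 5 to these spaces gives the order $n^{-r-1/2}$ of [5, corollaries 12 and 13].

## References

[1] R. Adams, *Sobolev Spaces*, Academic Press, New York, 1975.

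[2] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*, Springer, Berlin, 1976.

[3] R. Bi and W. Deng, Fully deterministic shallow neural networks with localized activations: construction and optimal Sobolev approximation, arXiv:2610.09338 (2026).

[4] R. DeVore and G. Lorentz, *Constructive Approximation*, Springer, Berlin, 1993.

[5] R. DeVore, K. Oskolkov and P. Petrushev, Approximation by feed-forward neural networks, Annals of Numerical Mathematics 4 (1997) 261–287.

[6] C. Dunkl and Y. Xu, *Orthogonal Polynomials of Several Variables*, 2nd ed., Cambridge University Press, Cambridge, 2014.

[7] L. Figueroa, Orthogonal polynomial projection error measured in Sobolev norms in the unit disk, arXiv:1503.04485 (2015).

[8] Z. Fu and Y. Wang, Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks, arXiv:2608.19797 (2026).

[9] C. Hamaker and D. Solmon, The angles between the null spaces of X rays, Journal of Mathematical Analysis and Applications 62 (1978) 1–23.

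[10] J. Li, T. Mao and J. Xu, Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations, arXiv:2608.18520 (2026).

[11] X. Liu, T. Mao and J. Xu, Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks, arXiv:2505.00351 (2025).

[12] B. Logan and L. Shepp, Optimal reconstruction of a function from its projections, Duke Mathematical Journal 42 (1975) 645–659.

[13] T. Mao, J. Siegel and J. Xu, Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform, arXiv:2408.10996 (2024).

[14] R. Marr, On the reconstruction of a function on a circular domain from a sampling of its line integrals, Journal of Mathematical Analysis and Applications 45 (1974) 357–374.

[15] J. Nitsche, Ein Kriterium für die Quasi-Optimalität des Ritzschen Verfahrens, Numerische Mathematik 11 (1968) 346–348.

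[16] P. Petrushev, Approximation by ridge functions and neural networks, SIAM Journal on Mathematical Analysis 30 (1998) 155–189.

[17] A. Schatz, An observation concerning Ritz–Galerkin methods with indefinite bilinear forms, Mathematics of Computation 28 (1974) 959–962.

*Note on attribution.* Two devices in the proof of theorem 4 come from finite element analysis. Bounding an orthogonal residual in a negative norm is the Aubin–Nitsche duality argument [15]. Absorbing a small term into the left side, as in (11), is in the spirit of Schatz [17]. The contribution here is to apply them to the chord averages, one direction at a time, in place of the construction in [5].
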